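# The Separation Needed for Efficient Regression with Normal Mean Shift Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with normal errors and a fixed number of coefficients is considered when up to a fixed fraction, below one half, of the responses are shifted by at least $\delta$ standard deviations. For $\delta$ bounded away from zero, and under mild conditions on the design, the exact exponent of the minimax error is found. There is a sharp threshold at $\delta^2=r^*\log n$, where $r^*$ is defined by an extremal problem for subharmonic functions and $0.38<r^*\le4/\pi^2$. Above it, an estimator exists that is asymptotically equivalent to least squares on the uncontaminated observations. Below it, every estimator loses a power of $n$. For fixed $\delta$ the optimal error is $\exp\{-(1+o(1))\delta\sqrt{\log n}\}$. One estimator attains all these limits, using no significance level and no knowledge of the separation, contamination level or variance. In the location model, hard trimming and monotone downweighting that keep a fixed share of the data cannot attain them, however they are tuned. They are inconsistent for fixed $\delta$ and lose a power of $n$ when $\delta^2=r\log n$ with $r<1$.

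*Keywords:* Forward Search; Least Trimmed Squares; minimax rate; monitoring; obstacle problem; oracle efficiency.

## 1. Introduction

We determine how far mean shift outliers must lie from a regression plane for the coefficients to be estimated as accurately as if the outliers were known. Throughout, the errors are normal, the number of coefficients is fixed and up to $\gamma n$ observations, $0<\gamma<1/2$, are shifted by at least $\delta$ standard deviations.

Riani et al. (2024) seek efficient robust estimates without a significance level or a prior guess at the contamination. They choose the amount of trimming by an information criterion and conclude that hard trimming, which removes outliers most cleanly, is the most efficient of the methods they compare. Their theory needs $\delta$ to grow faster than $\sqrt n$. This leaves two questions: what separation is really necessary, and is removal the best use of it?

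Section 2 gives the model and reviews earlier results. In §3 we define a rate function $U_n(\delta)$ and a constant $r^*$, and prove that $0.38<r^*\le4/\pi^2<0.406$.

Section 4 shows that no estimator of the intercept, or of the coefficient of any bounded variable, has worst-case error of smaller exponent than $e^{-U_n(\delta)}$. In §5 we construct an estimator that attains this exponent for all $\delta$ bounded away from zero, under a regularity condition on the uncontaminated design points. It is fully efficient when $\liminf\delta^2/\log n>r^*$.

Section 6 proves that, already for location, Least Trimmed Squares (LTS), the Forward Search (FS) and biweight S- and MM-estimation miss these limits under any rule for choosing their tuning constants within the usual ranges. The limitations of our results, which are all asymptotic, are discussed in §7.

## 2. Outliers and Their Separation

### 2.1. The Model

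The observations are

$$y_i=x_i^T\beta+\sigma(\lambda_i+\epsilon_i),\qquad i=1,\dots,n,$$

with $\beta\in\mathbb R^p$ and $\sigma>0$ unknown and the $\epsilon_i$ independent $N(0,1)$. The $x_i$ and the unknown shifts $\lambda_i$ are non-random and may change with $n$. Let $\mathcal H=\{i:\lambda_i=0\}$. The *oracle* $\hat\beta_{\mathcal H}$ is the least squares estimate from $\mathcal H$.

**Condition 1.** For constants $\gamma\in(0,1/2)$ and $\delta_0>0$, at most $\gamma n$ shifts are non-zero, and each of these satisfies $|\lambda_i|\ge\delta$, where $\delta=\delta_n\ge\delta_0$.

**Condition 2.** As $t\to\infty$,

$$\limsup_n\frac1n\sum_{i\in\mathcal H}\|x_i\|^2\,1\{\|x_i\|>t\}\to0,\qquad \limsup_n\sup_{\|a\|=1}\frac1n\#\{i\in\mathcal H:|a^Tx_i|\le1/t\}\to0.$$

Condition 2 keeps the eigenvalues of $n^{-1}\sum_{\mathcal H}x_ix_i^T$ away from zero and infinity. The outliers may be at arbitrary leverage points.

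We write $\ell=\log n$. The variable $Z$ is standard normal, with density $\varphi$. The letters $c,C$ denote positive constants, not depending on $n$, whose values may change.

### 2.2. Earlier Results

With no separation, the minimax error for location is of order $\ell^{-1/2}$ (Kotekal and Gao, 2025). Carpentier et al. (2021) treat one-sided shifts, and Diakonikolas et al. (2025, 2026) treat many dimensions and other error laws. Cai and Jin (2010) obtain faster, but still logarithmic, rates when a fixed fraction of the shifts have a smooth distribution.

At the other extreme are oracle results in which the outliers can be identified. Insolia et al. (2022) impose a minimum shift that permits exact recovery. Berenguer-Rico et al. (2023) place the outliers outside the range of the good errors and give LTS their number. The adaptive estimator of Gervini and Yohai (2002) is fully efficient when there is no contamination. We know of no minimax results for the range between no separation and identifiable outliers, which is where the threshold lies.

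## 3. An Extremal Problem

### 3.1. The Rate Function

If $\psi$ is a score function, its mean $g(m)=E\psi(m+Z)$ extends to an entire function of $m$. Small bias requires $g$ to be small for real $|m|\ge\delta$. Small variance restricts the growth of $g$ in the complex plane. We now formalize this conflict, in units of $\delta$. Without subscripts, $x$ and $y$ are the real and imaginary parts of $z=x+\mathrm iy$.

Let $S=(-\infty,-1]\cup[1,\infty)$ and let $d(t)$ be the distance from $t\in\mathbb R$ to $\{0\}\cup S$. Put

$$q(x)=\max_t\{d(t)^2/2-(t-x)^2\}=\begin{cases}x^2,&|x|\le1/4,\\ 1/8-(|x|-1/2)^2,&1/4\le|x|\le3/4,\\ (1-|x|)^2,&3/4\le|x|\le1,\\ 0,&|x|\ge1,\end{cases}\tag{1}$$

and $Q(z)=\{y^2+q(x)\}/2$. Then $Q$ vanishes only on $\{0\}\cup S$, its gradient is 1-Lipschitz, and

$$y^2/2\le Q(z)\le\min(|z|^2/2,\;y^2/2+1/16).$$

The rescaled functions $d_\Delta(t)=\Delta d(t/\Delta)$ and $Q_\Delta(z)=\Delta^2Q(z/\Delta)$ are non-decreasing in $\Delta$.

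For $M\ge0$, call a continuous subharmonic function $u$ on $\mathbb C$ *$M$-admissible* if $u\le M+Q$ everywhere and $u\le0$ on $S$. Define

$$W(M)=\sup\{u(0):u\text{ is }M\text{-admissible}\},\qquad U_n(\delta)=\delta^2\,W\!\left(\frac{\ell}{2\delta^2}\right).$$

Clearly $0\le W(M)\le M$ and $W$ is non-decreasing. Subtracting constants from $u$ shows that $W(M)-M$ is non-increasing. Hence $W$ is continuous, and $W(M)=M$ exactly on an interval $[0,K]$. The threshold constant is

$$r^*=1/(2K).$$

The function $R(z)=\operatorname{Re}\sqrt{1-z^2}$ is subharmonic, is harmonic off $S$, vanishes on $S$ and satisfies $|y|\le R\le\sqrt{1+y^2}$. Thus $TR$ is $(T^2+1)/2$-admissible for $T\ge0$. Conversely, take $T=\sqrt{2M+1/8}$. Any $M$-admissible $u$ is at most $TR$ on the boundary of $\{|y|<T\}\setminus S$ and is bounded above inside, so $u(0)\le T$. Therefore

$$\sqrt{2M-1}\le W(M)\le\sqrt{2M+1/8}\qquad(M\ge1/2),\tag{2}$$

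and $1\le K<\infty$. We shall use the following consequences.

- $U_n(\delta)=\ell/2$ if $\delta^2\ge r^*\ell$.
- $U_n(\delta)/\ell\to rW\{1/(2r)\}<1/2$ if $\delta^2/\ell\to r\in(0,r^*)$.
- $U_n(\delta)\asymp\delta\sqrt\ell$ for $\delta\le\sqrt\ell$, and $U_n(\delta)\sim\delta\sqrt\ell$ if $\delta=o(\sqrt\ell)$.
- $U_n(\delta)/\delta^2$ is non-increasing in $\delta$.

### 3.2. Entire Functions

Two classical facts are needed. The first is the harmonic measure bound for a slit disc (Ransford, 1995, Chapter 4). If $a\in S$ and a subharmonic $v$ satisfies $v\le0$ on $S$ and $v\le A$, $A>0$, on $|z-a|<1$, then on that disc

$$v(z)\le2A|z-a|^{1/2}.\tag{3}$$

The second is Theorem 4.4.2 of Hörmander (1990). For subharmonic $\Phi$ on $\mathbb C$, the equation $\bar\partial h=f$ has a solution with

$$\int|h|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi},$$

provided the right side is finite.

A *kernel* will mean an even entire function $G$, real on $\mathbb R$, with $G(0)=1$.

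**Lemma 1.** *For $M,\varepsilon>0$ there are a kernel $G$ and $s>0$ such that $s^{-1}\log|G|$ is at most $M-W(M)+\varepsilon+Q$ on $\mathbb C$ and at most $-W(M)+\varepsilon$ on $S$.*

**Proof of Lemma 1** Fix a small $\eta>0$ and an admissible $u$ with $u(0)\ge W(M)-\eta$. Put $v=u-u(0)$. Choose $\varrho\in(0,1)$ so that

- $|v|\le\eta$ on $|z|\le\varrho$;
- $u\le\eta$ within distance $\varrho$ of $S$, which is possible by (3);
- $Q(z')\le(1+\eta)Q(z)+\eta$ whenever $|z'-z|\le\varrho$.

Let $\chi$ be smooth, equal to one near zero and supported in $|z|\le\varrho$. Solve $\bar\partial h=(\bar\partial\chi)/z$ with $\Phi=2sv$. Then $F=\chi-zh$ is entire, $F(0)=1$, and

$$\int|F|^2e^{-2sv}(1+|z|^2)^{-3}\le Ce^{2s\eta},$$

with $C$ free of $s$. The mean value inequality gives

$$|F(z)|\le C(1+|z|)^3\exp\Big\{s\eta+s\max_{|z'-z|\le\varrho}v(z')\Big\}.$$

For $F_1(z)=F(z)(\sin z/z)^3$ the factor $(1+|z|)^3$ is replaced by $Ce^{Q(z)}$. So, for large $s$, the function $s^{-1}\log|F_1|$ is at most $M-W(M)+4\eta+(1+2\eta)Q$ on $\mathbb C$ and at most $-W(M)+4\eta$ on $S$. Take

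$$G(z)=F_1(z)F_1(-z)\overline{F_1(\bar z)}\,\overline{F_1(-\bar z)},$$

replace $s$ by $4(1+2\eta)s$, and let $\eta$ be small. □

Full efficiency requires the removal of $\varepsilon$ from the first bound when $M=K$.

**Lemma 2.** *For each $L\in(0,K)$ there are a kernel $G$ and $s>0$ with $|G|\le e^{sQ}$ on $\mathbb C$ and $|G|\le e^{-sL}$ on $S$.*

**Proof of Lemma 2** Fix a small $\eta>0$. For much smaller $\varepsilon$, Lemma 1 gives $u=s^{-1}\log|F|$ with $u(0)=0$, $u\le Q+\varepsilon$, and $u\le-K+\varepsilon$ on $S$. By (3) there is $\varrho>0$, not depending on $\varepsilon$, such that $u\le-K+\varepsilon+\eta$ within $2\varrho$ of $S$.

Let $z_0$ maximize $u(z)-(1+\eta)|z|^2/2$ over $|z|\le1/4$, where $Q=|z|^2/2$. Comparison with $z=0$ gives $u(z_0)\ge0$ and $|z_0|^2\le2\varepsilon/\eta$. We may thus assume $|z_0|\le\min(\varrho,1/8)$. Consider

$$v(z)=\tfrac12\{u(z_0+z)+u(z_0-z)\}-u(z_0).$$

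For $|z|\le1/8$, maximality of $z_0$ and the parallelogram law give $v\le(1+\eta)Q$. Within $\varrho$ of $S$ we have $v\le-K+\varepsilon+\eta<0$. Elsewhere $Q$ is bounded away from zero, so for small $\varepsilon$

$$v\le Q+|z_0|^2/2+\varepsilon\le(1+\eta)Q.$$

Now $v=(2s)^{-1}\log|F_1|$, where $F_1(z)=F(z_0+z)F(z_0-z)/F(z_0)^2$. Take $G(z)=F_1(z)\overline{F_1(\bar z)}$ and replace $s$ by $4(1+\eta)s$. □

### 3.3. The Value of the Threshold

**Theorem 1.** *We have $\pi^2/8\le K<1.311$, and so $0.38<r^*\le4/\pi^2$.*

**Proof of Theorem 1** Both bounds use one conformal map, found by the hodograph method for free boundary problems. For $\operatorname{Re}\zeta>0$ let

$$\Theta(\zeta)=\zeta\arctan(1/\zeta)=\int_0^1\frac{\zeta^2}{\zeta^2+t^2}\,dt.$$

It increases from 0 to 1 on the positive axis. Its boundary values are

$$\Theta(\mathrm it)=t\operatorname{artanh}t+\mathrm i\pi t/2\quad(|t|<1),\qquad\Theta(\mathrm it)=t\operatorname{artanh}(1/t)\quad(|t|>1).$$

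The first formula traces a curve $\Gamma$ through zero, and the second traces the two sides of $(1,\infty)$. The first quadrant is mapped into the upper half-plane, and its boundary one-to-one onto a Jordan curve through infinity. By the argument principle and symmetry, $\Theta$ maps the right half-plane conformally onto $\Omega$, the part of $\{|y|<\pi/2\}$ to the right of $\Gamma$ with $[1,\infty)$ removed.

*Lower bound.* Let $\zeta(z)$ be the inverse map and set $u(z)=-(\pi/2)\operatorname{Re}\int_0^z\zeta$ on $\Omega$. This function is harmonic, with

$$u_x=-(\pi/2)\operatorname{Re}\zeta<0,\qquad u_y=(\pi/2)\operatorname{Im}\zeta.$$

On $\Gamma$ its gradient is $(0,y)$. So $u$ joins $y^2/2$ across $\Gamma$ with continuous gradient, and $u\le y^2/2$ in $\Omega$. It increases on leaving the slit vertically in either direction. On both sides of the slit $u_x=0$, so there $u$ equals

$$u(1)=-\frac\pi2\int_0^\infty\{1-\Theta(\zeta)\}\,d\zeta=-\frac\pi2\int_0^1\frac{\pi t}2\,dt=-\frac{\pi^2}8.$$

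Put $u(-z)=u(z)$ for $z\in\bar\Omega$, and $u=y^2/2$ on the rest of the plane. Then $u$ is continuous and subharmonic, the points $0,\pm1$ being removable. Since $u+\pi^2/8$ is $\pi^2/8$-admissible and $u(0)=0$, we have $K\ge\pi^2/8$.

*Upper bound.* Take $G$ from Lemma 2. Then $G\circ\Theta$ is bounded, so Poisson's inequality gives, for $a>0$,

$$\log|G(\Theta(a))|\le\frac{2sa}\pi\left\{\int_0^1\frac{Q(\Theta(\mathrm it))}{a^2+t^2}\,dt-L\int_1^\infty\frac{dt}{a^2+t^2}\right\}.$$

The left side is $O(a^2)$. Divide by $a$ and let $a\to0$, then $L\to K$, to obtain

$$K\le\frac{\pi^2}8+\int_0^1\frac{q(t\operatorname{artanh}t)}{2t^2}\,dt.$$

For $t\le1/2$ use $q(x)\le x^2$ and $\operatorname{artanh}t\le t\log3$. For $1/2\le t\le6/7$ use $q\le1/8$. For larger $t$ the integrand is zero. Hence $K\le\pi^2/8+(\log3)^2/48+5/96<1.311$. □

## 4. A Limit for All Estimators

**Theorem 2.** *Let $\delta\ge\delta_0$ and suppose the $j$th explanatory variable satisfies $\max_i|x_{ij}|\le1$, as the intercept does. For every $\varepsilon>0$ and every sequence of estimators $\check\beta_j$, even with $\sigma,\gamma,\delta$ known,*

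$$\liminf_n\ \sup\ P\left\{|\check\beta_j-\beta_j|\ge\sigma e^{-(1+\varepsilon)U_n(\delta)}\right\}\ge1/2,$$

*where the supremum is over $\beta$ and the shifts satisfying Condition 1.*

If the whole design has the properties in Condition 2, so has every $\mathcal H$. The bound then applies to the class of problems treated in §5. The proof uses the duality between linear estimators and two-point bounds of Donoho and Liu (1991), which Polyanskiy and Wu (2019) combine with complex analysis in other mixture problems.

**Proof of Theorem 2** Take $\sigma=1$ and $\theta_n=e^{-(1+\varepsilon)U_n(\delta)}$. We compare $\beta_j=\theta_n$ with $\beta_j=-\theta_n$, the other coefficients being zero. If $\delta>\sqrt\ell$, then $\theta_n=o(n^{-1/2})$ and these hypotheses cannot be distinguished even without outliers. So let $\delta\le\sqrt\ell$.

For $0<\theta\le\theta_n$ put $\Delta=\delta+\theta$ and $w(t)=e^{-d_\Delta(t)^2/2}/(1+t^2)$. We claim that, for large $n$,

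$$\varphi(\cdot-\theta)-\varphi(\cdot+\theta)=\mu*\varphi+\xi,\qquad\int\xi^2/w\le1/(n\ell^2),\tag{4}$$

where $\mu$ is an odd signed measure, compactly supported in $\Delta S$, with total variation at most $\gamma/2$.

The possible right sides of (4) form a convex set with non-empty interior in the odd part of $L^2(1/w)$. If (4) fails, the separation theorem gives an odd non-zero $\psi\in L^2(w)$ such that the entire function $g(z)=\int\psi(t)\varphi(t-z)\,dt$ satisfies

$$2g(\theta)\ge\frac\gamma2\sup_{\Delta S}|g|+\frac{\|\psi\|_{L^2(w)}}{\ell\sqrt n}.$$

Scale $\psi$ so that $g(\theta)=\theta$. Apply Cauchy–Schwarz, using (1) for $|t|\le\Delta$ and $d_\Delta(t)=0$ otherwise:

$$|g(z)|^2\le\|\psi\|_{L^2(w)}^2\,e^{y^2}\int(1+t^2)e^{d_\Delta(t)^2/2-(t-x)^2}dt\le C\ell^4\theta^2n(1+x^2)e^{2Q_\Delta(z)}.$$

Thus the entire function $F(z)=g(z)/z$ has $F(\theta)=1$ and $|F|\le C\theta$ on $\Delta S$. Also $|F|\le C\ell^2\theta\sqrt n\,e^{Q_\Delta}$ everywhere, the maximum principle being used for $|z|\le1$.

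Let $\Delta'=\Delta+\theta$. Since $Q_\Delta(\theta+z)\le Q_{\Delta'}(z)+1$, the function

$$\Delta'^{-2}\log_+\{|F(\theta+\Delta'z)|/(C\ell^2\theta)\}$$

is $\ell/(2\Delta'^2)$-admissible for large enough $C$. Evaluation at zero gives

$$\log(1/\theta)\le U_n(\Delta')+O(\log\ell)\le(1+o(1))U_n(\delta).$$

This contradicts $\theta\le\theta_n$ and proves (4).

Write $\mu=\mu_+-\mu_-$. The two parts have equal mass, at most $\gamma/4$. Let $\nu$ have density $\Delta/(2a^2)$ on $|a|\ge\Delta$, and let $D_a$ be the unit mass at $a$. Define

$$\pi_\pm=(1-\gamma/2)(D_{\pm\theta}+\mu_\mp)+\alpha\nu,$$

where $\alpha\ge\gamma/4$ makes both probability measures. Under $\pi_\pm$ the mean is $\pm\theta$ with probability $1-\gamma/2$, and otherwise differs from $\pm\theta$ by at least $\delta$.

The densities $f_\pm=\pi_\pm*\varphi$ differ by $(1-\gamma/2)\xi$. Moreover $f_\pm\ge cw$. For $|t|\le\Delta/2$ this comes from the atom. For $t\ge\Delta/2$ it comes from the part of $\nu$ on an interval of length $1/(1+\Delta)$ starting at $\max(t,\Delta)$, and negative $t$ is symmetric. Hence the chi-squared divergence between $f_+$ and $f_-$ is at most $C/(n\ell^2)$.

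Apply this construction independently to each observation with $\theta=\theta_n|x_{ij}|$. Interchange the signs if $x_{ij}<0$, and use no shift if $x_{ij}=0$. The total variation distance between the two laws of the sample tends to zero. Under both, Condition 1 holds with probability tending to one. The two-point argument completes the proof. □

## 5. An Estimator Attaining the Limit

### 5.1. Score Functions

Our scale estimate will be slightly too small, so that standardized errors have standard deviation $\rho\in\mathcal R=[1,1+\ell^{-0.9}]$. Write $\tau^2=\rho^2-1\le3\ell^{-0.9}$.

Let $g$ be odd, entire and real on $\mathbb R$, with

$$|g(z)|\le V\exp\{Q_\Delta(z)-cy^2\}.\tag{5}$$

Define the odd real function

$$\psi(t)=Eg(t+\mathrm iZ)=(2\pi)^{-1/2}\int g(x+\mathrm iy)\,e^{(x+\mathrm iy-t)^2/2}\,dy.\tag{6}$$

By Cauchy's theorem the integral does not depend on $x$. The mean value property on circles gives $E\psi(m+Z)=g(m)$, and so

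$$E\psi(m+\rho Z)=Eg(m+\tau Z).\tag{7}$$

In (6) take $x=x_t$, the midpoint of $t$ and a nearest point of $\{0\}\cup\Delta S$. Both $2Q_\Delta(x_t)$ and $(x_t-t)^2$ equal $d_\Delta(t)^2/4$. Hence

$$|\psi^{(j)}(t)|\le C(1+\Delta)^jVe^{d_\Delta(t)^2/4},\qquad j=0,1,2.\tag{8}$$

This uses the value of $V$ only on the line $x=x_t$.

If $|m|\le\ell^{-0.3}$ or $|m|\ge\Delta$, then $|t-m|\ge d_\Delta(t)-\ell^{-0.3}$. Integration over $|t|\le\Delta$ shows that, for such $m$ and $\rho\in\mathcal R$,

$$E\exp\{d_\Delta(m+\rho Z)^2/2\}\le(1+2\Delta)\exp(\Delta\ell^{-0.3}+\Delta^2\ell^{-0.9}).\tag{9}$$

Call an odd $C^1$ function $\psi$ a *$(\delta,\eta)$-score* if, for all $\rho\in\mathcal R$,

- (a) $|\psi|+|\psi'|\le\eta n^{3/4}$;
- (b) $E\psi(m+\rho Z)^2\le n\eta^2$ when $|m|\le\ell^{-0.3}$ or $|m|\ge\delta$;
- (c) $|E\psi(m+\rho Z)|\le\eta$ when $|m|\ge\delta$;
- (d) $mE\psi(m+\rho Z)\ge m^2/2$ when $|m|\le\ell^{-0.3}$.

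**Lemma 3.** *If $\delta\le\sqrt\ell$ is bounded away from zero, there are $(\delta,\eta)$-scores with $\eta=\exp\{-(1-o(1))U_n(\delta)\}$.*

**Proof of Lemma 3** By passing to subsequences, assume $\ell/(2\delta^2)\to M\in[1/2,\infty]$. Fix a small $\varepsilon>0$. Put $\Delta=(1-\varepsilon)\delta$, $U=U_n(\delta)$ and $\eta_0=e^{-(1-6\varepsilon)U}$. We first find a fixed kernel $G$, bounded on $|y|\le1$, and integers $N=O(\delta\sqrt\ell)$ such that $B(z)=G(z/\Delta)^N$ eventually satisfies

$$|B|\le\eta_0\sqrt n\,e^{(1-\varepsilon)Q_\Delta}\text{ on }\mathbb C,\qquad|B|\le\eta_0\text{ on }\Delta S.\tag{10}$$

If $M<\infty$, take $G,s$ from Lemma 1 and $N=\lfloor(1-\varepsilon)\Delta^2/s\rfloor$. Then (10) follows from $\delta^2\le2U$ and $\delta^2\{M-W(M)\}=\ell/2-U+o(U)$.

If $M=\infty$, use the limiting form of the Chebyshev window of Dolph (1946),

$$G(z)=\cosh\big(a\sqrt{1-z^2}\big)/\cosh a.\tag{11}$$

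Since $R\le\sqrt{1+y^2}$, we have $|G|\le\exp\{a\min(|y|,y^2/2)\}$. On $S$, $|G|\le1/\cosh a\le e^{-(1-\varepsilon)a}$ for large fixed $a$. Take $N=\lfloor(1-\varepsilon)\Delta\sqrt\ell/a\rfloor$. Then $\log|B|\le(1-\varepsilon)(\ell+y^2)/2$, and (10) follows from $U\sim\delta\sqrt\ell=o(\ell)$.

Now let $g(z)=B(z)\sin z$, which satisfies (5) with $V=C\eta_0\sqrt n$. Define $\psi$ by (6) and let $\eta=\eta_0e^{\varepsilon U}$. Properties (a) and (b) follow from (8) and (9), because $e^{d_\Delta^2/4}\le n^{1/16}$ and the right side of (9) is $e^{o(U)}$.

For $|m|\ge\delta$, equation (7) gives

$$|E\psi(m+\rho Z)|\le\eta_0+e^{CN}P(\tau|Z|>\varepsilon\delta)\le\eta_0+2\exp(C\delta\sqrt\ell-c\delta^2\ell^{0.9})\le\eta,$$

which is (c).

Finally, $|G(x)|\le e^{Cx^2}$ and $|G'(x)|\le C|x|$ on $\mathbb R$, while $N/\Delta^2\le C\sqrt\ell$. Therefore

$$|g'(x)-1|\le C\sqrt\ell\,x^2\exp(C\sqrt\ell\,x^2).$$

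So $Eg'(m+\tau Z)\to1$ uniformly for $|m|\le\ell^{-0.3}$, and (d) follows from (7) and oddness. Since $\varepsilon$ is arbitrary, the lemma is proved. □

The next scores behave like least squares on good observations, while both their mean and their variance on outliers are negligible.

**Lemma 4.** *There are numbers $\delta_n^*$ with $\delta_n^{*2}/\ell\to r^*$ and odd $C^2$ functions $\psi_*=\psi_{*,n}$ such that, for large $n$ and uniformly in $\rho\in\mathcal R$,*

$$|\psi_*'|+|\psi_*''|\le n^{1/8},\qquad E\{\psi_*(\rho Z)-Z\}^2\to0,\tag{12}$$

$$|E\psi_*(m+\rho Z)|\le n^{-1/2}\ell^{-1},\qquad E\psi_*(m+\rho Z)^2\le\ell^{-1}\qquad(|m|\ge\delta_n^*).\tag{13}$$

**Proof of Lemma 4** By a diagonal argument it suffices to take $\delta_n^{*2}=r\ell$ with fixed $r\in(r^*,1)$, and to make the limit in (12) arbitrarily small.

Choose $\varepsilon>0$ and $L<K$ with $(1-\varepsilon)^3rL>1/2$, and take $G,s$ from Lemma 2. Put $\Delta=(1-\varepsilon)\delta_n^*$, $N=\lfloor(1-\varepsilon)\Delta^2/s\rfloor$ and $B(z)=G(z/\Delta)^N$. Then

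$$|B|\le e^{(1-\varepsilon)Q_\Delta}\text{ on }\mathbb C,\qquad|B|\le n^{-1/2-c}\text{ on }\Delta S.$$

Let $g=PB$, where $P$ is a fixed finite real combination of functions $\sin\omega z$. Define $\psi_*$ by (6). As (5) holds with $V=C$, the derivative bounds follow from (8). The first part of (13) follows from (7), as did (c) above.

The kernel $G$ is uniformly Lipschitz on $|y|\le1$, so $|G|\le e^{-sL/2}$ within a fixed distance of $S$. On the rest of $\{|x|\ge1/8\}$, $Q$ is bounded away from zero. Consequently

$$|B|\le n^{-c}e^{(1-\varepsilon/2)Q_\Delta}\qquad(|x|\ge\Delta/8).$$

For $|t|\ge\Delta/4$ we have $|x_t|\ge\Delta/8$, so (8) holds with $V=Cn^{-c}$. By (9), these $t$ contribute $O(n^{-c})$ to the second moment in (13). On $|t|<\Delta/4$ we have $\psi_*^2\le Ce^{\Delta^2/32}$, and this interval has probability at most $\exp\{-9\Delta^2/(32\rho^2)\}$. This proves (13).

It remains to choose $P$. Taylor expansion gives $B(z)\to e^{-az^2/2}$ with $a$ real, and the bound on $B$ forces $|a|\le1-\varepsilon$. By dominated convergence, locally uniformly,

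$$\psi_*(t)\to\psi_P(t)=E\big[P(t+\mathrm iZ)e^{-a(t+\mathrm iZ)^2/2}\big].$$

Taking $x=t/2$ in (6) and using $q(x)\le x^2$ gives $\psi_*(t)^2\le C\exp\{(1/2-\varepsilon/8)t^2\}$. Hence the expectation in (12) tends to $E\{\psi_P(Z)-Z\}^2$.

For $P(z)=\sin\omega z$, a Gaussian integral shows that $\psi_P$ is a non-zero multiple of

$$\sin\{\omega t/(1-a)\}\exp[-at^2/\{2(1-a)\}].$$

These functions lie in $L^2(\varphi)$ because $|a|<1$. By uniqueness of Fourier transforms, their span is dense among its odd functions. So $\psi_P(t)$ can be made arbitrarily close to $t$ in $L^2(\varphi)$. □

### 5.2. Starting Values

Discard the rows with $\|x_i\|>\kappa=\log\ell$. In the rest of §5, unmarked sums run over the remaining rows. By Condition 2, after a slight increase in $\gamma$, at least $(1-\gamma)n$ good rows and at most $\gamma n$ others remain. Maximizers are chosen measurably, and any undefined quantity is set arbitrarily.

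The start combines least median of squares (Rousseeuw, 1984) with the characteristic function ideas of Jin and Cai (2007) and Kotekal and Gao (2025).

1. Let $b_0$ minimize the $\lceil n/2\rceil$th smallest absolute residual, with minimum $s_0$. Put $\mathcal B_0=\{b:\|b-b_0\|\le\ell s_0\}$.
2. Let $\hat\omega$ be the least $\omega=e^{j/\ell}\ge1/s_0$, $j$ an integer, for which
$$\max_{b\in\mathcal B_0}n^{-1}\sum\cos\{\omega(y_i-x_i^Tb)\}\le n^{-1/8}.$$
Put $\tilde\sigma=(\ell/4-\log\ell)^{1/2}/\hat\omega$ and $e_i(b)=(y_i-x_i^Tb)/\tilde\sigma$.
3. Let $\tilde b$ maximize $\sum k\{e_i(b)\}$ over $\mathcal B_0$, where $T=\ell^{1/3}$ and
$$k(t)=\int_{-1}^1(1-|a|)e^{T^2a^2/2}\cos(Tat)\,da.$$

**Lemma 5.** *Under Conditions 1 and 2, with probability tending to one, $\|\tilde b-\beta\|\le C\sigma\ell^{-1/3}$ and $\rho=\sigma/\tilde\sigma$ lies in a non-random subset of $\mathcal R$ of bounded cardinality.*

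**Proof of Lemma 5** Take $\beta=0$ and $\sigma=1$, which only rescales the grid for $\omega$. All statements hold with probability tending to one.

The good rows give $s_0\le C$. Each observation falls in a given slab of vertical half-width $s$ with probability at most $s$, and slabs form a Vapnik–Chervonenkis class. So $s_0\ge1/3$. At least $(1/2-\gamma)n$ good rows have $|\epsilon_i-x_i^Tb_0|\le C$. A fixed positive fraction therefore have $|x_i^Tb_0|\le C$, and Condition 2 gives $\|b_0\|\le C$. In particular $0\in\mathcal B_0$.

By Hoeffding's inequality and a net, the average in step 2 is within $n^{-1/3}$ of its mean. This holds uniformly over $\|b\|\le\ell^2$ and the grid points in $[1/C,\ell]$. The mean never exceeds $e^{-\omega^2/2}$, and at $b=0$ it is at least $(1-2\gamma)e^{-\omega^2/2}$. Hence $\hat\omega^2=\ell/4+O(1)$. This leaves boundedly many grid points, each with $\rho^2=1+(4+o(1))\ell^{-1}\log\ell$.

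For these $\rho$, uniformly in $m$,

$$Ek(m+\rho Z)=\left\{\frac{\sin(Tm/2)}{Tm/2}\right\}^2+o(1).$$

Both $k$ and $k'$ are $n^{o(1)}$, so the criterion in step 3 is uniformly within $o(n)$ of its mean. At zero it is at least $(1-\gamma-o(1))n$. The outliers contribute at most $(\gamma+o(1))n$ to the mean at any $b$. Thus a fixed positive fraction of good rows have $|x_i^T\tilde b|\le C/T$, and Condition 2 completes the proof. □

By the last part of the lemma, we may treat $\rho$ as non-random when proving statements in probability.

### 5.3. Monitoring over the Separation

Instead of monitoring a trimming level, we monitor a hypothesized separation, in the manner of Lepski (1990). For $1\le j\le\ell^{3/2}$ let $\psi_j$ be a $(j/\ell,\eta_j)$-score with $\eta_j$ at most twice the infimum of the possible values. This infimum is finite, since a multiple of $\sin t$ is a score, and is positive by (b) and (d). The choices depend only on $n$.

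Say that $b$ *passes step $j$* if

$$\|\Psi_j(b)\|\le2\ell\eta_j,\qquad\Psi_j(b)=n^{-1}\sum x_i\psi_j\{e_i(b)\}.$$

Let $b_1$ be a point of the ball $\|b-\tilde b\|\le\tilde\sigma\ell^{-0.32}$ that passes the longest initial run of steps.

We finish with a Newton step, as in Le Cam's one-step construction. Put

$$\Psi_*(b)=\sum x_i\psi_*\{e_i(b)\},\qquad J(b)=\sum x_ix_i^T\psi_*'\{e_i(b)\},\qquad b_2=b_1+\tilde\sigma J(b_1)^{-1}\Psi_*(b_1).$$

Let $a_n=\ell^2(n^{-1/2}+\max\{\eta_j:j/\ell\ge\delta_n^*\})$, which is $n^{-1/2+o(1)}$ by Lemma 3. The estimator is

$$\hat\beta=b_2\quad\text{if }\|b_2-b_1\|\le\tilde\sigma a_n,\qquad\hat\beta=b_1\quad\text{otherwise}.$$

It does not involve $\delta$, $\gamma$, $\sigma$ or a significance level.

**Theorem 3.** *Assume Conditions 1 and 2.*

*(i) For every $\varepsilon>0$, $P\{\|\hat\beta-\beta\|\le\sigma e^{-(1-\varepsilon)U_n(\delta)}\}\to1$.*

*(ii) If $\liminf_n\delta^2/\log n>r^*$, then $\sqrt n\,(\hat\beta-\hat\beta_{\mathcal H})/\sigma\to0$ in probability.*

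**Proof of Theorem 3** (i) Write $v=(b-\beta)/\tilde\sigma$, so that

$$e_i(b)=\rho\lambda_i-x_i^Tv+\rho\epsilon_i.$$

By Lemma 5 the search ball contains $\beta$ and lies within $\|v\|\le2\ell^{-0.32}$. There $|x_i^Tv|\le\ell^{-0.3}$. Let $j_*$ be the largest index with $j/\ell\le\delta-\ell^{-0.3}$.

For $j\le j_*$, each coordinate of a summand of $\Psi_j$ is bounded by $\kappa\eta_jn^{3/4}$ and has variance at most $\kappa^2n\eta_j^2$. By Bernstein's inequality, $\|\Psi_j(b)-E\Psi_j(b)\|$ exceeds $\ell\eta_j/2$ with probability at most $C\exp(-c\ell^2/\kappa^2)$. By (a), a net of polynomial size makes the deviation at most $\ell\eta_j$ for all such $v$ and $j$, with probability tending to one.

By (c), the outliers contribute at most $\kappa\eta_j$ to $\|E\Psi_j(b)\|$. At $b=\beta$ the good rows contribute zero, so $\beta$ passes steps $1,\dots,j_*$. Hence $b_1$ passes them too. The contribution of the good rows to the mean function $E\Psi_{j_*}$, evaluated at $b_1$, then has norm at most $4\ell\eta_{j_*}$. By (d) and Condition 2, its inner product with $-v$ is at least $c\|v\|^2$. Therefore

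$$\|b_1-\beta\|\le C\sigma\ell\eta_{j_*}.\tag{14}$$

Now $j_*/\ell\sim\min(\delta,\sqrt\ell)$, and $U_n$ is constant beyond $\sqrt\ell$. Lemma 3 and the properties following (2) bound the right side of (14) by $\sigma\exp\{-(1-o(1))U_n(\delta)\}$. An accepted Newton step adds at most $\sigma n^{-1/2+o(1)}$. As $U_n\le\ell/2$, part (i) follows.

(ii) Here $j_*/\ell\ge\delta_n^*$ eventually, so (14) gives $\|b_1-\beta\|=o_p(\sigma a_n)$. By (12), oddness of $\psi_*$ and Condition 2, the good rows contribute $\sum_{\mathcal H}x_i\epsilon_i+o_p(\sqrt n)$ to $\Psi_*(\beta)$. By (13), the contribution of the outliers has mean of norm at most $\kappa\sqrt n/\ell$ and variance at most $\kappa^2n/\ell$. So it is $o_p(\sqrt n)$.

Integration by parts gives

$$E\psi_*'(m+\rho Z)=\rho^{-1}E\{Z\psi_*(m+\rho Z)\}.$$

This tends to one for $m=0$ and is $O(\ell^{-1/2})$ for $|m|\ge\delta_n^*$. With Chebyshev's inequality and the derivative bounds in (12), we obtain

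$$J(b_1)=J(\beta)+o_p(n)=\sum_{\mathcal H}x_ix_i^T+o_p(n).$$

Taylor expansion of $\Psi_*(\beta)$ about $b_1$ now yields

$$b_2-\beta=\tilde\sigma J(b_1)^{-1}\{\Psi_*(\beta)+O_p(\kappa^3n^{9/8}a_n^2)\}=\hat\beta_{\mathcal H}-\beta+o_p(\sigma n^{-1/2}).$$

In particular $\|b_2-b_1\|=o_p(\sigma a_n)$, so the step is accepted with probability tending to one. □

## 6. Comparison with Trimming and Downweighting

Consider the location model, $x_i=1$, and fix $\alpha\in(0,1)$. Call $b$ a *downweighting estimate* if

$$\sum_iw(|y_i-b|)(y_i-b)=0,\qquad\sum_iw(|y_i-b|)\ge\alpha n,$$

for some non-increasing $w:[0,\infty)\to[0,1]$, which may depend on the data in any way.

The class contains LTS with any subset size $h\ge\alpha n$. With $\alpha=1/2$ it contains the usual biweight S- and MM-estimates. Indeed the biweight weight is at least one minus the normalized loss, whose average is at most $1/2$. The FS is treated separately, since its estimate $\hat\beta(h+1)$ is the mean of the $h+1$ observations nearest to $\hat\beta(h)$.

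**Theorem 4.** *In the location model, let $\lfloor\gamma n\rfloor$ shifts equal $\delta\ge\delta_0$ and the rest be zero, where $\limsup_n\delta^2/\log n<1$. There is $c>0$ such that, with probability tending to one, all the following are at least $\beta+c\sigma e^{-\delta^2/2}$:*

- *every downweighting estimate;*
- *every FS estimate $\hat\beta(h)$, $h\ge\alpha n$, from every initial subset of size at most $\alpha n/2$.*

**Proof of Theorem 4** Take $\beta=0$ and $\sigma=1$. With probability tending to one the data, and so all the estimates, lie in $[-\ell,\ell]$. Let

$$A(b,t)=\sum_i(y_i-b)\,1\{|y_i-b|\le t\}.$$

Intervals form a Vapnik–Chervonenkis class. So, uniformly in $|b|\le\ell$ and $t$, $A$ differs from its mean by $O_p(\ell\sqrt n)=o_p(ne^{-\delta^2/2})$. Points on the edge of a window are negligible.

For $X\sim N(\mu,1)$ put

$$m(\mu,t)=E[X;|X|\le t]=E[|X|\tanh(\mu|X|);|X|\le t]=2\varphi(\mu)\int_0^tae^{-a^2/2}\sinh(\mu a)\,da.$$

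This is odd in $\mu$ and lies in $[0,\mu]$ for $\mu\ge0$. With $n_1=\lfloor\gamma n\rfloor$,

$$EA(b,t)=(n-n_1)\,m(-b,t)+n_1\,m(\delta-b,t).$$

Hence $EA\ge-nb_+$ for $b\le\delta/2$, where $b_+=\max(b,0)$.

Call a window *large* if it holds at least $\alpha n/2$ observations. Its expected count is then at least $\alpha n/3$, so $t\ge\alpha/3$. There are two cases.

- If $-1/\delta\le b\le\delta/2$, the integral formula gives $m(\delta-b,t)\ge ce^{-\delta^2/2}$.
- If $b<-1/\delta$, both means exceed $1/\delta$. One of the two components gives probability at least $\alpha/6$ to $\alpha/6<|X|\le t$. For it, $m\ge(\alpha/6)^2\tanh\{\alpha/(6\delta)\}\ge ce^{-\delta^2/2}$.

So for large windows with $b\le\delta/2$,

$$EA(b,t)\ge c_1ne^{-\delta^2/2}-nb_+.\tag{15}$$

Put $\theta=(\alpha c_1/4)e^{-\delta^2/2}$, reducing $c_1$ so that $\theta\le\delta/2$.

Write $w=\int_0^11\{w>a\}\,da$, a mixture of windows. Since the total weight is at least $\alpha n$, the large windows have mixing measure at least $\alpha/2$. If $b\le\theta$, the estimating function is therefore at least $2n\theta-n\theta-o_p(n\theta)>0$. So no such $b$ is a solution.

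For the FS, let $T_h(b)$ be the mean of the $h$ observations nearest to $b$. It is non-decreasing in $b$. By (15), $T_h(b)\ge b+\theta$ whenever $h\ge\alpha n/2$ and $-\ell\le b\le\theta$. The search thus reaches $[\theta,\infty)$ within $O(\ell/\theta)=o(n)$ steps after $h=\alpha n/2$, and by monotonicity stays there. □

Because Theorem 4 holds simultaneously for all tuning constants, no information criterion for choosing among these fits can escape it. Table 1 collects the results.

**Table 1:** Worst-case estimation error in the location model, in units of $\sigma$

| Separation | Optimal, attained by $\hat\beta$ | Trimming or downweighting |
|---|---|---|
| $\delta$ fixed | $\exp\{-(1+o(1))\delta\sqrt{\log n}\}$ | inconsistent |
| $\delta^2=r\log n$, $0<r<r^*$ | $n^{-rW(1/(2r))+o(1)}$ | at least $cn^{-r/2}$ |
| $\delta^2=r\log n$, $r^*<r<1$ | that of the oracle | at least $cn^{-r/2}$ |

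By (2), the optimal exponent in the middle row lies between $\sqrt{r-r^2}$ and $\sqrt{r+r^2/8}$. At $r=0.1$ it is at least $0.3$, against at most $0.05$ for trimming.

## 7. Discussion

Efficient estimation needs much less separation than identification. If observations are shifted independently with probability $\gamma$, even the Bayes classifier mislabels $n^{1-r/8+o(1)}$ of them on average when $\delta^2=r\log n$. At $r=0.41$ this exceeds $n^{0.94}$, yet $\hat\beta$ is equivalent to the oracle. The scores of §5.1 give every sufficiently shifted outlier an almost zero expected contribution, without deciding which observations are outliers.

Several limitations remain.

- The constant $r^*$ is characterized exactly and bounded closely, but we have no closed form for it.
- When $\delta^2/\log n\to r^*$ we obtain the rate $n^{-1/2+o(1)}$ and do not decide efficiency.
- The kernels of §3.2 come from an existence theorem. The explicit kernel (11) suffices for $\delta=o(\sqrt{\log n})$. It also satisfies Lemma 2 for every $L<1$, and so yields efficiency for $r>1/2$.
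- The construction was designed for proof, and we make no claim about its behaviour at ordinary sample sizes.

Finally, the gain relies on the outliers carrying the same normal error as the good observations. Trimming does not rely on this. How much of the gain survives when that assumption holds only approximately is an open question.
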